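\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ls}{\lambda_{\mathrm{sup}}}
\newcommand{\md}{\mathrm{d}}

\begin{document}
\title{A Power Law for the Maximum Hessian Eigenvalue along Cross-Entropy Training of Nonlinear Smooth Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum eigenvalue $\lambda_1$ of the loss Hessian, called the sharpness, limits the step size of a neural network and is often used to predict generalization.
For smooth networks with cross-entropy loss $L$, a closed-form bound on $\lambda_1$ is known.
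That bound depends on the trained weights, so it does not say how sharp training makes a network.
We study this question for gradient flow at large times.
For Sigmoid, Tanh and SoftPlus networks of any depth, on any data, every trajectory with bounded hidden weights and logits satisfies $\lambda_1(t)\asymp 1+t\,(L(t)-L_\infty)$.
Such a trajectory either converges or sharpens forever, with $\lambda_1\asymp t^{\alpha}$ for a rational $\alpha\in(0,1)$.
We then show that label noise and two surplus neurons suffice for the second outcome.
A student with $K$ more neurons than a regular teacher realizes each of the exponents $1/2,2/3,\dots,1-1/K$ with probability bounded below independently of the sample size $I$.
On these runs no step size is small enough to avoid the edge of stability, and yet the excess test loss is $O(1/I)$.
Finally, for three-layer networks and overlapping classes, the sharpness of the local minimum that training reaches exceeds $\Lambda$ with probability at least $c/\Lambda$, so its mean is infinite.
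\end{abstract}

\section{Introduction}
The curvature of the training loss enters the theory of neural networks (NNs) in two ways.
Flat minima are widely believed to generalize well \cite{hochreiter}, and gradient descent with step size $\eta$ becomes unstable when the maximum Hessian eigenvalue $\lambda_1$ reaches $2/\eta$.
In practice $\lambda_1$ tends to rise during training until it meets this threshold.
The rise is called progressive sharpening, and the threshold is called the edge of stability \cite{cohen}.

Analytical information on $\lambda_1$ is scarce for nonlinear networks.
Omae et al.~\cite{omae} computed the first two trace moments of the cross-entropy Hessian of a smooth three-layer NN.
Through the Wolkowicz-Styan inequality \cite{ws}, they obtained a closed-form upper bound $\ls$ on $\lambda_1$.
Their experiments on two overlapping Gaussian classes show three effects that a formula in the weights cannot explain by itself.
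Some runs sharpen while the loss decreases, and others do not \cite[Fig.~5]{omae}.
The final sharpness has a long right tail \cite[Fig.~6]{omae}.
It follows the output weights and shows no clear relation to the hidden weights \cite[Fig.~10]{omae}.

In this study we determine the sharpness from the training process.
Theorem~\ref{th:law} expresses it through the learning curve, and shows that a run with bounded hidden weights and logits either converges or sharpens like a power of time.
Theorem~\ref{th:merge} shows that both outcomes have non-vanishing probability when a student is wider than its teacher.
It gives the exponent and the constant in the law when any number of neurons merge.
Theorem~\ref{th:tail} proves that the distribution of the final sharpness is heavy-tailed.
To our knowledge, these are the first exact growth rates of sharpness proved for gradient flow on standard smooth NNs.

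\section{Related works}
Progressive sharpening has been proved in linear models \cite{yoo} and in a minimal ReLU classifier \cite{nguyen}.
The survey \cite{simon} lists a quantitative account for realistic nonlinear networks as open.
Dinh et al.~\cite{dinh} made well-generalizing ReLU minima arbitrarily sharp by rescaling their weights.
The activations considered here have no such symmetry, and our sharp networks are produced by training.
Qiao and Wang \cite{qiao} showed that overfitting ReLU networks can be arbitrarily flat under the logistic loss.

The closest work is that of Martinelli et al.~\cite{martinelli}, who discovered the mechanism that we use.
They found experimentally that training often enters ``channels to infinity'', in which neurons merge while their output weights diverge.
For two neurons at distance $\epsilon$ they derived an excess loss of order $\epsilon^2$ and a sharpness of order $\epsilon^{-2}$, from which our exponent $1/2$ can be guessed.
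They also verified stability, and observed the edge of stability, in a four-parameter example.
They left open a general convergence proof and the description of channels with more neurons.
Kranz et al.~\cite{kranz} proved that gradient flow either converges or escapes to infinity with $\|\bt\|=O(\sqrt t)$, and that escape occurs for polynomial targets.
They did not obtain exact rates or control of the Hessian.

Our tools come from the geometry of gradient trajectories.
Lemma~\ref{lem:length} is a scaled form of the length bound of Kurdyka and D'Acunto \cite{kurdyka,dacunto}.
The characteristic exponent in Proposition~\ref{pr:power} is an idea of Kurdyka, Mostowski and Parusi\'nski \cite{kmp}, which Grandjean \cite{grandjean} carried to infinity for semialgebraic functions.
We give a proof because our loss is globally subanalytic only on a subset, and because we need the dependence on time.
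Recent work establishes directional convergence \cite{do} and non-oscillation \cite{nonosc} for definable potentials; we do not use these results.
Theorem~\ref{th:law}(a) applies the margin argument of Lyu and Li \cite{lyu} to the output layer.
Divided differences were used for colliding nodes in \cite{batenkov}, and a Gaussian limit for surplus neurons in \cite{fukumizu}.

\section{Model and Loss Function}
\subsection{Neural Network}
For an input $\bm x\in\R^M$, the logit is
\begin{equation}
z=v_0+\sum_{n=1}^N v_n f(y_n),\qquad y_n=\bm W_n\cdot\bm h(\bm g),\qquad \bm h(\bm g)=(1,\bm g).\nonumber
\end{equation}
Here $\bm g\in\R^{M'}$ is the output of any number of earlier fully connected layers with activation $f$.
The three-layer NN of \cite{omae} is the case $\bm g=\bm x$.
We write $\bt=(\bm w,\bm v)\in\R^D$, where $\bm v=(v_0,\dots,v_N)$ and $\bm w$ collects the weights and biases of all hidden layers.

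Throughout, $f$ is real analytic and not a polynomial, $f'$ and $f''$ are bounded, $f'(0)\ne0$, and $f''$ is even or odd.
This covers the four nonlinear activations of \cite{omae}; see Appendix~\ref{ap:act}.

\subsection{Cross-Entropy Loss and Gradient Flow}
Let $s$ be the sigmoid function, and let $(\bm x_i,q_i)$, $1\le i\le I$, be samples with $q_i\in\{0,1\}$.
The loss is $L=\sum_i l_i$, where $l_i=-q_i\log s(z_i)-(1-q_i)\log(1-s(z_i))$.
With $\delta_i=s(z_i)-q_i$, its Hessian is
\begin{equation}
\bm H=\sum_{i=1}^I\big(s'(z_i)\nabla z_i\nabla z_i^\top+\delta_i\nabla^2z_i\big).\label{eq:H}
\end{equation}
Let $\mu$ and $\sigma^2$ be the mean and variance of its eigenvalues.
By \cite{ws} and the Cauchy-Schwarz inequality,
\begin{equation}
\lambda_1\le\ls=\mu+\sqrt{D-1}\,\sigma\le\|\bm H\|_{\mathrm F}.\label{eq:ws}
\end{equation}

A \emph{trajectory} is a solution of $\dot\bt=-\nabla L(\bt)$.
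It exists for all $t\ge0$, because $\|\bt(t)-\bt(0)\|^2\le tL(\bt(0))$.
We put
\begin{equation}
L_\infty=\lim_{t\to\infty}L(\bt(t)),\qquad \Delta=L-L_\infty,\qquad \rho=\|\bt\|.\nonumber
\end{equation}
We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ stays between two positive constants.
Along a trajectory, these relations refer to large $t$, and the constants may depend on the data and on $\bt(0)$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The Main Theorem}
\subsection{Sharpness from the Learning Curve}
\begin{theorem}\label{th:law}
Fix any training set and any trajectory.
\begin{enumerate}
\item[(a)] If $L_\infty<\log2$, then $L_\infty=0$ and $\|\bm H\|_{\mathrm F}=O(t^{-1}\log^\kappa t)$. The exponent $\kappa$ depends only on the depth, and $\kappa=2$ for three layers.
\end{enumerate}
Suppose instead that $L_\infty\ge\log 2$, that $\bm w(t)$ is bounded, and that $f'$ has no zero.
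\begin{enumerate}
\item[(b)] The largest sharpness up to time $t$ satisfies
\begin{equation}
\max_{t'\le t}\lambda_1(t')\asymp1+\Big(\int_0^t\sqrt{-\dot L}\,\md t'\Big)^2.\nonumber
\end{equation}
\item[(c)] If the logits $z_i(t)$ are also bounded, then
\begin{equation}
\lambda_1(t)\asymp\ls(t)\asymp1+t\,\Delta(t).\label{eq:law}
\end{equation}
Moreover, either $\bt(t)$ converges to a critical point, or there is a rational $\alpha\in(0,1)$ such that
\begin{equation}
\lambda_1\asymp t^\alpha,\qquad \Delta\asymp t^{\alpha-1},\qquad \|\bm v\|^2\sim\frac{4(1-\alpha)}{\alpha^2}\,t\,\Delta.\label{eq:alpha}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:law}.\end{proof}

Thus every trajectory converges, or has unbounded hidden weights or logits, or sharpens like a power of time.
In the last case the sharpening exponent and the decay exponent of the loss add up to one.

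\subsection{Relationship between Sharpening, Surplus Neurons and Generalization}
A \emph{teacher} is a network of the same architecture, except that its last hidden layer has $N_0<N$ neurons.
Denote its parameter by $\bt_0$ and its logit by $z^0$.
The samples are independent, $\bm x$ has a density on the cube $[-1,1]^M$, and $q=1$ with probability $s(z^0(\bm x))$.

We call the teacher \emph{regular} if the derivatives of $z^0$ in its parameters are linearly independent functions of $\bm x$, and its map $\bm x\mapsto\bm g$ has rank $M'$ somewhere.
The first condition says that the Fisher information is nonsingular.
Almost every three-layer teacher is regular (Appendix~\ref{ap:act}).
For deeper teachers, regularity is an assumption.

\begin{theorem}\label{th:merge}
Let the teacher be regular, and let $1\le k\le N-N_0$.
There are a nonempty open set $\mathcal O_k\subset\R^D$ and constants $c,C,I_0>0$ with the following property.
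For every $I\ge I_0$, with probability at least $c$ over the training set, all trajectories that start in $\mathcal O_k$ behave as follows.
\begin{enumerate}
\item[(a)] If $k=1$, the trajectory converges to a local minimum with $\bm H\succ0$.
\item[(b)] If $k\ge2$, the hidden weights of $k$ neurons converge to a common limit, and
\begin{gather}
\lambda_1\sim\frac{4k}{(k-1)^2}\,\lambda_1(\bm C)\;t\,\Delta\;\asymp\;t^{1-1/k},\qquad
\limsup_{t\to\infty}\frac{\ls}{\lambda_1}\le\sqrt{M'+1},\label{eq:k}\\
\bm C=\lim_{t\to\infty}\sum_{i=1}^Is'(z_i)f'(y_{ij})^2\,\bm h(\bm g_i)\bm h(\bm g_i)^\top.\nonumber
\end{gather}
Here $j$ is any one of the $k$ neurons, and $\lambda_1(\bm C)$ is the maximum eigenvalue of $\bm C$.
\item[(c)] For all large $t$, the expected loss on a new sample exceeds the Bayes loss by at most $C/I$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{ap:m1}, \ref{ap:m2} and \ref{ap:m3}.\end{proof}

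The set $\mathcal O_k$ does not depend on $I$.
Under Gaussian initialization, each exponent therefore has probability bounded below as $I\to\infty$.
For suitable distributions, almost all large training sets have a sharpening basin.

\begin{proposition}\label{pr:one}
In the setting of Theorem~\ref{th:merge}, let $k\ge2$.
There are a nonempty open set of initial points and a total-variation ball of distributions on $[-1,1]^M\times\{0,1\}$ for which Eq.~\eqref{eq:k} holds with probability tending to one as $I\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:one}.\end{proof}

On the runs of Theorem~\ref{th:merge}(b), reducing the step size does not avoid the edge of stability.

\begin{corollary}\label{co:eos}
Let $k\ge2$, let the event of Theorem~\ref{th:merge} hold, and let $\bt(0)\in\mathcal O_k$.
For every sufficiently small step size $\eta$, the supremum of $\lambda_1$ on the polygonal path of gradient descent from $\bt(0)$ is at least $2/\eta$.
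\end{corollary}
\begin{proof}See Appendix~\ref{ap:one}.\end{proof}

\subsection{Distribution of the Sharpness at Local Minima}
\begin{theorem}\label{th:tail}
Consider a three-layer NN with $N\ge2$.
Let the samples be independent and identically distributed.
Suppose that each class has positive probability, and a density that is continuous and positive on $(-1,1)^M$.
Let $\bt(0)$ be independent of the data, with a law of full support.
For every sufficiently large $I$ there is $c>0$ such that, for all $\Lambda\ge1$,
\begin{equation}
\mathbb P\big[\bt(t)\text{ converges to a local minimum with }\bm H\succ0\text{ and }\lambda_1>\Lambda\big]\ge c/\Lambda.\nonumber
\end{equation}
Hence, conditionally on convergence to a nondegenerate local minimum, $\lambda_1$ and $\ls$ have infinite mean.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:tail}.\end{proof}

The two Gaussian classes used in \cite{omae} satisfy this assumption on the data.

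\section{Key Ingredients for the Main Theorem}
\subsection{Hessian and Parameter Norm}
\begin{lemma}\label{lem:hess}
Consider a set of parameters on which $\bm w$ and $\min_i|z_i|$ are bounded.
Suppose that, for each $n\ge1$, either $v_n$ is bounded or $\min_i|f'(y_{in})|$ is bounded away from zero.
Then $\lambda_1\asymp\ls\asymp1+\rho^2$ on this set.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:hess}.\end{proof}

\subsection{Length of a Trajectory}
\begin{lemma}\label{lem:length}
For every $B>0$ there is $C_1$ such that, for all $R\ge1$, every arc of a trajectory contained in $\{\|\bm w\|\le B,\ \rho\le R\}$ has length at most $C_1R$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:length}.\end{proof}
In particular, a bounded trajectory has finite length and converges to a critical point.

\subsection{Asymptotic Behavior}
We measure the radial part and the full size of the gradient by
\begin{equation}
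E=-\frac{\bt\cdot\nabla L}{\Delta},\qquad A=\frac{\rho\,\|\nabla L\|}{\Delta}.\nonumber
\end{equation}
\begin{proposition}\label{pr:power}
Let a trajectory be unbounded, with $\bm w$ and all logits bounded.
Then $\rho\to\infty$, and there are a rational $\nu>0$ and a constant $a_0>0$ such that
\begin{equation}
\Delta\sim a_0\rho^{-\nu},\qquad \rho^2\sim\nu(\nu+2)\,t\,\Delta.\nonumber
\end{equation}
Moreover, there are times $t_n\to\infty$ along which $A=O(1)$ and $E\to\nu$.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:power}.\end{proof}

\subsection{Coordinates for Merging Neurons}\label{sec:chart}
Let $\bm e$ be the unit vector with $\bm e\cdot\bm h(\bm g)=g_1$.
A \emph{cluster} is a group of $k$ neurons of the last hidden layer with $\bm e\cdot\bm W_1<\dots<\bm e\cdot\bm W_k$.
Let $\omega$ be the mean of these numbers, and define the \emph{nodes} $\tau_j=\bm e\cdot\bm W_j-\omega$.
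By polynomial interpolation, there are unique $\bm\gamma_m\perp\bm e$ and $Q_m\in\R$ such that
\begin{gather}
\bm W_j=\bm\Gamma(\tau_j),\qquad v_j=\frac{Q(\tau_j)}{\Pi_j},\qquad \Pi_j=\prod_{j'\ne j}(\tau_j-\tau_{j'}),\label{eq:chart}\\
\bm\Gamma(\tau)=(\omega+\tau)\bm e+\sum_{m=0}^{k-1}\bm\gamma_m\tau^m,\qquad Q(\tau)=\sum_{m=0}^{k-1}Q_m\tau^m.\nonumber
\end{gather}
Let $\bxi$ collect $\omega$, the $\bm\gamma_m$, the $Q_m$ and all parameters outside the cluster.
The vector $\btau$ ranges over the hyperplane $\sum_j\tau_j=0$, and $(\bxi,\btau)\mapsto\bt$ is a diffeomorphism where $\tau_1<\dots<\tau_k$.

The cluster adds to the logit the divided difference, at the nodes, of $G(\tau)=Q(\tau)f(\bm\Gamma(\tau)\cdot\bm h(\bm g))$.
This is symmetric and analytic in $\btau$, also where nodes coincide.
The divided difference of $\tau^n$ is the complete symmetric polynomial of degree $n-k+1$.
Writing $G_n$ for the Taylor coefficients of $G$, we thus have
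\begin{equation}
\sum_{j=1}^kv_jf(y_j)=G_{k-1}+\tfrac12\|\btau\|^2G_{k+1}+O(\|\btau\|^3).\label{eq:dd}
\end{equation}
The loss therefore extends to an analytic function $\cL(\bxi,\btau)$, and $\nabla_{\btau}\cL(\bxi,\bm0)=\bm0$.

\begin{proposition}\label{pr:trap}
Let $k\ge2$, and let $\mathcal B$ be a compact convex set of coordinates that is invariant under permutations of the nodes.
Suppose that, on $\mathcal B$, the Hessian of $\cL$ is positive definite, and that $Q(\tau_j)$ and $f'(y_{ij})$ do not vanish for any sample $i$ and cluster neuron $j$.
Let $\mathcal T$ be the open set of $\bt$ with coordinates in $\mathcal B$ and $L(\bt)<\min_{\partial\mathcal B}\cL$.
Then every trajectory that meets $\mathcal T$ stays in it, its coordinates converge to a point with $\btau=\bm0$, and Eq.~\eqref{eq:k} holds.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:trap}.\end{proof}

\section{Discussion}
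Each of the three observations of \cite{omae} now has a proved counterpart.
The two kinds of dynamics correspond to the alternatives of Theorem~\ref{th:law}(c), and the long tail to Theorem~\ref{th:tail}.
In Theorem~\ref{th:merge}(b), the sharpness is asymptotically proportional to $\|\bm v\|^2$ while the hidden weights converge.
On those runs the Hessian has rank at most $M'+1$ to leading order.
This is why the Wolkowicz-Styan bound is accurate there, up to a factor independent of the width.

Theorem~7 of \cite{omae} states that $\ls\to0$ whenever all $\delta_i\to0$.
For arbitrary sequences of parameters this requires a growth condition.
Take a network that separates the data, and scale up its output layer.
Add two neurons with zero hidden weights and output weights $\pm a$.
The logits are unchanged, but Eq.~\eqref{eq:H} gives $\lambda_1\ge a^2f'(0)^2\sum_is'(z_i)$, and $a$ is arbitrary.
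Theorem~\ref{th:law}(a) shows that the statement is correct along gradient flow.

Theorem~\ref{th:merge}(c) limits what sharpness can say about generalization.
Convergent runs and runs of unbounded sharpness both attain the parametric rate $O(1/I)$.
A large $\lambda_1$ or $\ls$ therefore does not imply a large test loss, even for a trained network without rescaling symmetry.
This is compatible with the correlation reported in \cite{omae} at $I=50$.

Our results have limits.
They concern large times at a fixed width, and we do not estimate the probabilities $c$.
We do not classify trajectories with $L_\infty\ge\log2$ and unbounded hidden weights.
We do not show that $1-1/k$ are the only exponents, nor do we give an upper bound matching Theorem~\ref{th:tail}.

\section{Conclusion}
When hidden weights and logits stay bounded, the sharpness of a smooth NN with nonvanishing $f'$ has the order of one plus the time multiplied by the remaining loss.
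It is either bounded or grows like a power of time.
Label noise can make $k$ surplus neurons merge, which yields the exponent $1-1/k$ at no cost in the statistical rate.
Pairs that almost merge give local minima whose sharpness has infinite mean.
Trajectories with unbounded hidden weights are the natural next case.

\appendices
\section{Activation Functions}\label{ap:act}
The function $f''$ is odd for Sigmoid and Tanh, and even for SoftPlus and GELU.
All four satisfy our standing assumptions.
The derivative of GELU has a zero, so GELU is excluded from Theorem~\ref{th:law}(b) and (c), but from no other result.

Put $g_0=1$. For $\omega>0$, $m\ge0$ and $d\in\{0,2,3,\dots,M'\}$, define
\begin{equation}
F^\omega_m(\bm g)=\frac1{m!}\partial_\omega^mf(\omega g_1),\qquad F^\omega_{m,d}(\bm g)=\frac{g_d}{m!}\partial_\omega^mf'(\omega g_1).\nonumber
\end{equation}
\begin{lemma}\label{lem:indep}
These functions and the constant $1$ are linearly independent on every nonempty open subset of $\R^{M'}$.
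\end{lemma}
\begin{proof}
By analyticity, a finite relation holds on all of $\R^{M'}$.
Write it as $\mathrm{const}+B(g_1)+\sum_dg_dB_d(g_1)=0$, where $B$ collects the $F_m^\omega$.
Then $B_d=0$ for $d\ge2$, and $B+B_0$ is constant.

Let $f(y)=\sum_nf_ny^n$ near zero.
The coefficient of $g_1^n$ is $f_n\pi(n)$ in $B$, and $(n+1)f_{n+1}\pi_d(n)$ in $B_d$.
Here $\pi$ and $\pi_d$ are the corresponding combinations of the sequences $\binom nm\omega^{n-m}$.
Infinitely many $n\ge3$ have $f_n\ne0$, and for these the parity of $f''$ gives $f_{n\pm1}=0$.
The coefficients of $g_1^n$ and $g_1^{n-1}$ then give $\pi(n)=0$ and $\pi_d(n-1)=0$ for all $d$.
A nontrivial combination of these sequences is nonzero for large $n$, since the term with the largest $\omega$, and then the largest $m$, dominates.
Hence the relation is trivial.
\end{proof}

Consider a three-layer teacher with $\bm W_n=\omega_n\bm e$, distinct $\omega_n>0$, and $v_n=1$.
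Its parameter derivatives are $1$, $F_0^{\omega_n}$, $F_1^{\omega_n}$ and $F_{0,d}^{\omega_n}$, so it is regular.
The Gram determinant of the derivatives is analytic in the parameters.
Almost every three-layer teacher is therefore regular.

\section{Proofs}
\subsection{Facts on Definable Sets}
We use the o-minimal structures $\R_{\mathrm{an}}$, generated by analytic functions restricted to compact boxes, and $\R_{\mathrm{an,exp}}$, which also contains $\exp$.
The following facts are standard \cite{vdd}.
\begin{enumerate}
\item[(F1)] A definable subset of $\R$ is a finite union of points and intervals. A point can be chosen definably from each member of a definable family of nonempty sets.
\item[(F2)] In a definable family of maps from subsets of $\R$, each domain splits into a uniformly bounded number of points and intervals on which all coordinates are $C^1$ and monotone.
\item[(F3)] (Curve selection.) Let a sequence in a definable set tend to infinity, and let finitely many definable functions have limits in $[-\infty,\infty]$ along it. Then they have the same limits along a definable curve $\bm\gamma$ in the set with $\|\bm\gamma(R)\|=R$.
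\item[(F4)] (Puiseux expansion.) A function of large $R$ that is definable in $\R_{\mathrm{an}}$ is eventually zero, or is asymptotic to $aR^\beta$ with $a\ne0$ and $\beta$ rational. In the latter case its derivative is $aR^{\beta-1}(\beta+o(1))$.
\end{enumerate}
The logits are linear in $\bm v$, with coefficients analytic in $\bm w$.
Hence $L$ and $\nabla L$ are definable in $\R_{\mathrm{an,exp}}$ on $\{\|\bm w\|\le B\}$.
They are definable in $\R_{\mathrm{an}}$ on
\begin{equation}
\Omega=\{\bt:\|\bm w\|\le B,\ |z_i|\le B\text{ for all }i\}.\nonumber
\end{equation}

\subsection{Proof for Lemma~\ref{lem:hess}}\label{ap:hess}
Both $\nabla z_i$ and $\nabla^2z_i$ are $O(1+\rho)$, so Eqs.~\eqref{eq:H} and \eqref{eq:ws} give the upper bound.
For the lower bound, choose $i$ with $|z_i|\le C$.
The diagonal entry of $\bm H$ for $v_0$ gives $\lambda_1\ge s'(z_i)\ge c$.
The diagonal entry for the bias of neuron $n$ gives
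\begin{equation}
\lambda_1\ge c\,v_n^2f'(y_{in})^2-C|v_n|.\nonumber
\end{equation}
Under either hypothesis on neuron $n$, it follows that $v_n^2\le C\lambda_1$.
Finally, $|v_0|\le|z_i|+C\max_{n\ge1}|v_n|$.

\subsection{Proof for Lemma~\ref{lem:length}}\label{ap:length}
For each value $b$ of $L$ on the compact set $\{\|\bm w\|\le B,\ \rho\le R\}$, let $\bm\gamma_R(b)$ minimize $\|\nabla L\|$ over the part of this set where $L=b$.
By (F1), we may take $\bm\gamma_R(b)$ definable in $(R,b)$.
By (F2), $\bm\gamma_R$ has a bounded number of pieces with monotone coordinates, so its total length is at most $C_1R$.
Differentiating $L(\bm\gamma_R(b))=b$ gives $1\le\|\nabla L(\bm\gamma_R(b))\|\,\|\bm\gamma_R'(b)\|$ for all but finitely many $b$.
A nonconstant arc of a trajectory can be parametrized by $b=L$, and its length is
\begin{equation}
\int\frac{\md b}{\|\nabla L(\bt)\|}\le\int\frac{\md b}{\|\nabla L(\bm\gamma_R(b))\|}\le\int\|\bm\gamma_R'(b)\|\,\md b\le C_1R.\nonumber
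\end{equation}

\subsection{Proof for Proposition~\ref{pr:power}}\label{ap:power}
Choose $B$ such that the trajectory lies in $\Omega$, and work in $\R_{\mathrm{an}}$.
Regard $E$ and $A$ as functions on $\Omega^+=\Omega\cap\{\Delta>0,\ \rho\|\nabla L\|>0\}$, where $|E|\le A$.
The trajectory is nonconstant, so $\Delta>0$ and $\nabla L\ne\bm0$ along it, and
\begin{equation}
\dot\rho=E\Delta/\rho,\qquad\|\dot\bt\|=A\Delta/\rho,\qquad\dot\Delta=-A^2\Delta^2/\rho^2.\label{eq:ode}
\end{equation}

\emph{Step 1: there are finitely many exponents.}
Let $\bm\gamma$ be a definable curve in $\Omega^+$ with $\|\bm\gamma(R)\|=R$ and $\Delta\to0$.
By (F4), $\Delta\sim aR^{-\nu}$ for some $a>0$ and rational $\nu>0$, and $R\bm\gamma'=\bm\gamma+o(R)$.
The chain rule gives
\begin{equation}
\nu+o(1)=-R\bm\gamma'\cdot\nabla L/\Delta=E+o(A).\label{eq:curve}
\end{equation}
Put $\mathcal K=\Omega^+\cap\{|E|\ge A/(3C_1)\}$.
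If the curve lies in $\mathcal K$, then Eq.~\eqref{eq:curve} shows that $E\to\nu$.

Let $\mathcal N\subset[-\infty,\infty]$ be the set of limits of $E$ along sequences in $\mathcal K$ with $\rho\to\infty$ and $\Delta\to0$.
By (F3), it consists of positive rationals.
It is definable, so it is finite by (F1).
Again by (F3), $\Delta\rho^\nu$ cannot tend to $0$ or $\infty$ along such a sequence with $E\to\nu$.
Passing to subsequences, we conclude that every point of $\mathcal K$ with $\rho$ large and $\Delta$ small satisfies
\begin{equation}
E>0,\qquad c\le\Delta\rho^\nu\le C\quad\text{for some }\nu\in\mathcal N.\label{eq:K}
\end{equation}

\emph{Step 2: the trajectory selects one exponent.}
An arc that crosses the shell $R\le\rho\le2R$ has length at most $2C_1R$.
By Eq.~\eqref{eq:ode}, it contains a point of $\mathcal K$ at which $E>0$ if the crossing is outward, and $E<0$ if it is inward.
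Eq.~\eqref{eq:K} thus excludes inward crossings of large shells at late times.
Let $T_n$ be the first time at which $\rho=2^n$.
For large $n$ we have $\rho>2^{n-1}$ after $T_n$, so $\rho\to\infty$.

Choose $t_n\in[T_n,T_{n+1}]$ with $\bt(t_n)\in\mathcal K$.
Then $\Delta(t_n)\asymp2^{-n\nu_n}$ for some $\nu_n\in\mathcal N$.
Since $\Delta$ decreases, $(n+1)\nu_{n+1}\ge n\nu_n-C$.
As $\mathcal N$ is finite, $\nu_n$ is eventually nondecreasing, and hence eventually equal to some $\nu$.
Every $t\in[T_n,T_{n+1}]$ lies between $t_{n-1}$ and $t_{n+1}$.
Therefore $c\le\Delta\rho^\nu\le C$ for all large $t$.

\emph{Step 3: dependence on time.}
Every definable curve to infinity in $\Omega^+\cap\{c\le\Delta\rho^\nu\le C\}$ has exponent $\nu$.
On such a curve, Eq.~\eqref{eq:curve} and $|E|\le A$ give $\liminf A\ge\nu$ and $E-\nu=o(A)$.
By (F3), both statements hold uniformly on this set.
Apply (F4) to the supremum of $|E-\nu|/A$ over its points of norm $R$.
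We obtain $\beta>0$ such that, for large $t$,
\begin{equation}
A\ge\nu/2,\qquad|E-\nu|\le\rho^{-\beta}A.\label{eq:beta}
\end{equation}
At the times $t_n$ we have $A\le3C_1|E|$, so $E\to\nu$ and $A=O(1)$.

Define a new time $u$ by $\md u=\Delta\rho^{-2}\md t$.
By Eq.~\eqref{eq:ode}, $\md\log\rho=E\,\md u$ and $\md\log\Delta=-A^2\md u$.
Hence
\begin{equation}
\int\rho^{-\beta}A^2\,\md u\le C\int\Delta^{\beta/\nu-1}|\md\Delta|<\infty.\nonumber
\end{equation}
By Eq.~\eqref{eq:beta}, both $E-\nu$ and $E(E-\nu)$ are integrable in $u$.
The first fact shows that $\log\rho-\nu u$ converges, and so $u\to\infty$.
Next,
\begin{equation}
\frac{\md}{\md u}\log(\Delta\rho^\nu)=-(A^2-E^2)-E(E-\nu)\nonumber
\end{equation}
is a nonpositive function plus an integrable one.
Since $\log(\Delta\rho^\nu)$ is bounded, it converges, and we call its limit $\log a_0$.
Thus $\md t/\md u=\rho^2/\Delta$ is asymptotic to a constant times $\mathrm e^{\nu(\nu+2)u}$.
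Integration gives $\nu(\nu+2)\,t\sim\rho^2/\Delta$.

\subsection{Proof for Theorem~\ref{th:law}}\label{ap:law}
\emph{Part (a).}
Put $\ell(m)=\log(1+\mathrm e^{-m})$ and $m_i=(2q_i-1)z_i$, so that $l_i=\ell(m_i)$.
Define $\bar m$ by $\ell(\bar m)=L$.
Once $L<\log2$, we have $m_i\ge\bar m>0$.
The ratio $s(-m)/\ell(m)=(1-\mathrm e^{-\ell(m)})/\ell(m)$ increases with $m$.
Since the logits are linear in $\bm v$,
\begin{equation}
P:=-\bm v\cdot\nabla_{\bm v}L=\sum_im_is(-m_i)\ge\frac{\bar m\,s(-\bar m)}{\ell(\bar m)}\sum_i\ell(m_i)=\bar m\,s(-\bar m).\nonumber
\end{equation}
Also $P\le\|\bm v\|\,\|\nabla L\|$ and $\md\bar m/\md t=\|\nabla L\|^2/s(-\bar m)$.
It follows that
\begin{equation}
\frac{\md}{\md t}\log\|\bm v\|=\frac P{\|\bm v\|^2}\le\frac{\|\nabla L\|^2}{P}\le\frac{\md}{\md t}\log\bar m.\nonumber
\end{equation}
Hence $\|\bm v\|\le C\bar m$, and $\|\nabla L\|\ge P/\|\bm v\|\ge c\,s(-\bar m)$.

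This inequality has two consequences.
First, $\md\bar m/\md t\ge c\,\mathrm e^{-\bar m}$, so $\bar m\ge\log t-C$ and $L_\infty=0$.
Second, $\|\dot\bt\|\le C\,\md\bar m/\md t$, so $\rho\le C\bar m$.
Now $s'(z_i)$ and $|\delta_i|$ are at most $\mathrm e^{-\bar m}$.
Since $f'$ and $f''$ are bounded, $\|\nabla z_i\|^2+\|\nabla^2z_i\|\le C(1+\rho)^\kappa$, with $\kappa=2$ for three layers.
Eq.~\eqref{eq:H} gives $\|\bm H\|_{\mathrm F}\le C\bar m^\kappa\mathrm e^{-\bar m}=O(t^{-1}\log^\kappa t)$.

\emph{Part (b).}
At each time some $l_i$ lies between $(\log2)/I$ and $L(\bt(0))$, so $\min_i|z_i|$ is bounded.
Lemma~\ref{lem:hess} gives $\lambda_1\asymp\ls\asymp1+\rho^2$.
The integral in (b) is the length of the trajectory up to time $t$.
It is at least $\max_{t'\le t}\rho(t')-\rho(0)$, and by Lemma~\ref{lem:length} at most $C_1(1+\max_{t'\le t}\rho(t'))$.

\emph{Part (c).}
A bounded trajectory converges.
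Near its limit, the {\L}ojasiewicz inequality \cite{loj} gives $\|\nabla L\|\ge c\Delta^\beta$ for some $\beta\in(1/2,1)$.
Then $\dot\Delta\le-c\Delta^{2\beta}$, so $t\Delta\to0$ and Eq.~\eqref{eq:law} holds.
For an unbounded trajectory, apply Proposition~\ref{pr:power} and put $\alpha=2/(\nu+2)$.
Then $\rho^2\asymp t^\alpha$, $\|\bm v\|\sim\rho$ and $\nu(\nu+2)=4(1-\alpha)/\alpha^2$.
This gives Eqs.~\eqref{eq:law} and \eqref{eq:alpha}.

\subsection{Proof for Proposition~\ref{pr:trap}}\label{ap:trap}
Assume that $\mathcal T$ is nonempty.
The unique minimizer of $\cL$ on $\mathcal B$ is then interior, and by symmetry it has the form $(\hat\bxi,\bm0)$.
It is the only critical point in $\mathcal B$, so $L$ has no critical point in $\mathcal T$.
On $\mathcal T$ we have $|v_j|\asymp1/|\Pi_j|$ in the cluster, so nodes cannot meet at a finite $\bt$.
A continuous path along which $L<\min_{\partial\mathcal B}\cL$ therefore cannot leave $\mathcal T$.
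The trajectory stays in $\mathcal T$, and it is unbounded because it cannot converge.
The logits and all parameters except the $v_j$ of the cluster are bounded, so Proposition~\ref{pr:power} applies.

For a direction $X$ in the coordinates $(\bxi,\btau)$, write $X\bt$ for the induced velocity of $\bt$.
At the times $t_n$ of Proposition~\ref{pr:power},
\begin{equation}
|X\cL|\le\|X\bt\|\,\|\nabla L\|\le C\Delta\,\|X\bt\|/\rho.\label{eq:X}
\end{equation}

\emph{Step 1: the remaining loss.}
Take $X=(\bxi-\hat\bxi,\btau)$.
Then $X\log|\Pi_j|=k-1$, so $\|X\bt\|=O(\rho)$ by Eq.~\eqref{eq:chart}.
Convexity gives $\cL-\min\cL\le X\cL=O(\Delta)$ at $t_n$.
Hence $L_\infty=\min\cL$.
By strong convexity, $\Delta\asymp\|\bxi-\hat\bxi\|^2+\|\btau\|^2$, and the coordinates converge to $(\hat\bxi,\bm0)$.

Unit directions in $\bxi$ also have $\|X\bt\|=O(\rho)$, so $\nabla_{\bxi}\cL=O(\Delta)$ at $t_n$.
By Eq.~\eqref{eq:dd}, $\nabla_{\bxi}\cL(\hat\bxi,\btau)=O(\|\btau\|^2)=O(\Delta)$.
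Strong convexity then gives $\|\bxi-\hat\bxi\|=O(\Delta)$.
Therefore $\Delta\asymp\|\btau\|^2$ at $t_n$.

\emph{Step 2: the gaps between nodes are comparable.}
Eq.~\eqref{eq:chart} gives $\rho\ge c\|\btau\|^{-(k-1)}$.
We prove the reverse inequality at $t_n$.
Suppose that $\rho\|\btau\|^{k-1}\to\infty$ along a subsequence, on which we may also assume that $\btau/\|\btau\|$ converges.
Group together the indices whose limits are equal.
There are at least two groups, because the limit is a unit vector with zero sum.

We construct a direction $\bm Y$ of the nodes that changes the loss but hardly moves $\bt$.
For an index that is alone in its group, put $Y_j=\tau_j$.
For a group of size $r\ge2$ whose nodes have mean $\bar\tau$, put
\begin{equation}
Y_j=\bar\tau-\frac{k-r}{r-1}(\tau_j-\bar\tau).\nonumber
\end{equation}
Then $\sum_jY_j=0$ and $\bm Y=\btau+o(\|\btau\|)$.
Let $X=(\bm0,\bm Y)$.
Since $\nabla_{\btau}\cL(\bxi,\bm0)=\bm0$, we have $\btau\cdot\nabla_{\btau}\cL\ge c\|\btau\|^2$ and $\nabla_{\btau}\cL=O(\|\btau\|)$.
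Thus $X\cL\ge c\Delta$.

On the other hand, for $j$ in a group of size $r\ge2$,
\begin{equation}
X\log|\Pi_j|=\sum_{j'\ne j}\frac{Y_j-Y_{j'}}{\tau_j-\tau_{j'}}=-(r-1)\frac{k-r}{r-1}+(k-r)+o(1)=o(1).\nonumber
\end{equation}
If $j$ is alone, this derivative is $O(1)$, and $|v_j|\le C\|\btau\|^{-(k-1)}=o(\rho)$.
The quantities $Q(\tau_j)$ and $\bm W_j$ move at speed $O(\|\btau\|)$.
Hence $\|X\bt\|=o(\rho)$, and Eq.~\eqref{eq:X} gives $X\cL=o(\Delta)$, a contradiction.

It follows that $\Delta\asymp\rho^{-2/(k-1)}$ at $t_n$, so $\nu=2/(k-1)$.
Proposition~\ref{pr:power} now gives $\rho^2\sim4k(k-1)^{-2}t\Delta\asymp t^{1-1/k}$.

\emph{Step 3: the Hessian.}
Let $\tilde{\bm v}$ be the vector of output weights of the cluster, so that $\|\tilde{\bm v}\|\sim\rho$.
The derivatives of $z_i$ in output weights are bounded.
So are its derivatives in parameters outside the cluster, since these are derivatives in $\bxi$.
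Its derivative in $\bm W_j$ is $v_jf'(y_{ij})\bm h(\bm g_i)$, and the $y_{ij}$ have a limit independent of $j$.
By Eq.~\eqref{eq:H}, $\bm H$ equals $\tilde{\bm v}\tilde{\bm v}^\top\otimes\bm C$, padded with zeros, up to an error $o(\rho^2)$.
Here $\bm C\succeq0$ is nonzero.
Hence $\lambda_1\sim\rho^2\lambda_1(\bm C)$, and $\|\bm H\|_{\mathrm F}\sim\rho^2\|\bm C\|_{\mathrm F}\le\sqrt{M'+1}\,\rho^2\lambda_1(\bm C)$.
Together with Eq.~\eqref{eq:ws}, this proves Eq.~\eqref{eq:k}.

\subsection{Proof for Theorem~\ref{th:merge}: Step 1}\label{ap:m1}
We first construct a deterministic function with a nondegenerate minimum at $\btau=\bm0$.
Match $N_0$ neurons, the output bias and all earlier layers with the teacher, and call these parameters $\bt_{\mathrm T}$.
Divide the surplus neurons into one cluster of size $k$ and $N-N_0-k$ clusters of size one.
Use the coordinates of Section~\ref{sec:chart} for each cluster.
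Let $\bm a$ collect $\bt_{\mathrm T}-\bt_0$ and all $Q_m$, and let $\bm b$ collect all $\omega$, all $\bm\gamma_m$ and $\btau$.
At $\bm a=\bm0$ the logit equals $z^0$ for every $\bm b$.
Define
\begin{equation}
\bm\Psi(\bm b)=\nabla_{\bm a}z(\bm0,\bm b),\qquad\langle\phi,\psi\rangle=\mathbb E[s'(z^0)\phi\psi],\qquad\bm S(\bm b)=\mathbb E[s'(z^0)\bm\Psi(\bm b)\bm\Psi(\bm b)^\top].\nonumber
\end{equation}

Evaluate the functions of Lemma~\ref{lem:indep} at the teacher's $\bm g(\bm x)$.
By the rank condition and analyticity, they remain independent in this inner product space.
Let $\mathcal F_\omega$ be the span of the $F_m^\omega$ and $F^\omega_{m,d}$ with $m\le k+1$.
These spaces form a direct sum, so at most $r$ of them meet a given $r$-dimensional space nontrivially.
We can therefore choose one value of $\omega$ for each cluster in turn, so that the chosen spaces and the span of the teacher's derivatives form a direct sum.
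We take these values so small that $f'(\omega g_1)\ne0$ on the cube.

Let $\bm b^*$ have these values of $\omega$, with all $\bm\gamma_m=\bm0$ and $\btau=\bm0$.
Let $\bm u^*$ be the value of $\bm a$ with $\bt_{\mathrm T}=\bt_0$ and $Q\equiv1$ in every cluster.
Consider the derivatives of $\bm u\cdot\bm\Psi(\bm b)$ at $(\bm u^*,\bm b^*)$ in all variables except $\btau$.
By Eq.~\eqref{eq:dd}, they are the teacher's derivatives together with, for each cluster of size $r$,
\begin{equation}
F_0^\omega,\ \dots,\ F_{r-1}^\omega,\qquad rF_r^\omega,\qquad F^\omega_{m,d}\quad(m<r).\label{eq:tangent}
\end{equation}
They are independent, and in particular $\bm S(\bm b^*)\succ0$.
The function $F_{k+1}^\omega$ of the main cluster lies outside their span.
Let $\psi\ne0$ be its component orthogonal to that span.
For $\epsilon>0$ put
\begin{gather}
\chi=\bm u^*\cdot\bm\Psi(\bm b^*)-\epsilon\psi,\qquad\bm Z^*(\bm b)=-\langle\chi,\bm\Psi(\bm b)\rangle,\nonumber\\
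\cL_*(\bm u,\bm b)=\bm u\cdot\bm Z^*(\bm b)+\tfrac12\bm u^\top\bm S(\bm b)\bm u=\tfrac12\|\bm u\cdot\bm\Psi(\bm b)-\chi\|^2-\tfrac12\|\chi\|^2.\nonumber
\end{gather}
The point $(\bm u^*,\bm b^*)$ is critical for $\cL_*$.
By Eq.~\eqref{eq:dd}, the Hessian there is block diagonal.
The $\btau$ block is $\epsilon\|\psi\|^2$ times the identity, and the other block is a positive definite Gram matrix plus $O(\epsilon)$.
Fix $\epsilon$ so small that both are positive definite.

Choose a closed ball $\mathcal B$ around $(\bm u^*,\bm b^*)$ on which the Hessian of $\cL_*$ is positive definite.
Take it so small that $Q(\tau_j)$, read from $\bm u$, and $f'(\bm\Gamma(\tau_j)\cdot\bm h(\bm g(\bm x)))$ stay away from zero for all $\bm x$ in the cube.
Choose a concentric closed ball $\mathcal B'\subset\mathcal B$ with $\max_{\mathcal B'}\cL_*<\min_{\partial\mathcal B}\cL_*$.

\subsection{Proof for Theorem~\ref{th:merge}: Step 2}\label{ap:m2}
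We show that label noise produces this function with non-vanishing probability.
In Steps 2 and 3 all constants are independent of $I$.
Let $\delta_i^0=s(z^0(\bm x_i))-q_i$, and define
\begin{equation}
\cL_I(\bm u,\bm b)=\cL(\bm u/\sqrt I,\bm b)-\cL(\bm0,\bm b),\qquad
\bm Z_I(\bm b)=\frac1{\sqrt I}\sum_i\delta_i^0\bm\Psi(\bm b;\bm x_i),\qquad
\bm S_I(\bm b)=\frac1I\nabla_{\bm a}^2\cL(\bm0,\bm b).\nonumber
\end{equation}
The subtracted term is the loss of the teacher and does not depend on $\bm b$.

Work in a Hilbert-Sobolev space on a fixed ball around $\bm b^*$, of order high enough that it embeds in $C^2$.
The summands of $\bm Z_I$ are independent, centered and bounded in this space.
By the central limit theorem, $\bm Z_I$ converges in law to a Gaussian element, whose support is the orthogonal complement of the kernel of its covariance.
Since $\mathbb E[(\delta^0)^2\mid\bm x]=s'(z^0)$, we have $\bm Z^*=-\mathbb E[(\delta^0\chi)\,\delta^0\bm\Psi]$.
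Every element of the kernel is almost surely orthogonal to $\delta^0\bm\Psi$, so $\bm Z^*$ lies in the support.
Also $\mathbb E\bm S_I=\bm S$.
By the portmanteau theorem and Chebyshev's inequality, for each fixed $\epsilon_1>0$ the event
\begin{equation}
\|\bm Z_I-\bm Z^*\|_{C^2}<\epsilon_1,\qquad\|\bm S_I-\bm S\|_{C^2}<I^{-1/4}\label{eq:event}
\end{equation}
has probability at least some $c>0$ for all large $I$.

On this event, Taylor's formula in $\bm a$ gives, uniformly in $C^2$ for bounded $\bm u$,
\begin{equation}
\cL_I(\bm u,\bm b)=\bm u\cdot\bm Z_I(\bm b)+\tfrac12\bm u^\top\bm S(\bm b)\bm u+O(I^{-1/4}).\label{eq:LI}
\end{equation}
Note that $\bm u^*=-\bm S(\bm b^*)^{-1}\bm Z^*(\bm b^*)$.
We fix $\epsilon_1$ so small that, for large $I$, the event implies the following.
\begin{enumerate}
\item[(i)] The Hessian of $\cL_I$ is positive definite on $\mathcal B$, and $\max_{\mathcal B'}\cL_I<\min_{\partial\mathcal B}\cL_I$.
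\item[(ii)] If $\|\bm b-\bm b^*\|\le\epsilon_1$, then $\bm S(\bm b)\succ0$, and $(-\bm S(\bm b)^{-1}\bm Z_I(\bm b),\bm b)$ lies in the ball concentric with $\mathcal B'$ of half its radius.
\end{enumerate}
Suppose that the rescaled coordinates $(\sqrt I\bm a,\bm b)$ of a trajectory reach $\mathcal B'$.
By (i), they stay in $\mathcal B$.
For $k=1$ the trajectory converges to the minimizer, which proves (a).
For $k\ge2$, Proposition~\ref{pr:trap} applies to the corresponding ellipsoid in $(\bm a,\bm b)$, which proves (b).
In both cases $\|\bm a\|\le C/\sqrt I$, so $|z-z^0|\le C/\sqrt I$ on the cube.
The excess test loss is at most $\mathbb E(z-z^0)^2/8$, which proves (c).

\subsection{Proof for Theorem~\ref{th:merge}: Step 3}\label{ap:m3}
It remains to reach $\mathcal B'$ from a set that does not depend on $I$.
Let $\bm W$ denote the hidden weights of the surplus neurons.
Fix a closed ball $\mathcal U$ of values of $\bm W$ on which the nodes are strictly ordered and $\|\bm b-\bm b^*\|\le\epsilon_1$.
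Let $\bm a'$ collect $\bt_{\mathrm T}-\bt_0$ and the surplus output weights.
Then $(\bm a',\bm W)$ are the original Euclidean coordinates, up to a shift.
For $\bm W\in\mathcal U$, the vectors $\bm a$ and $\bm a'$ are related by a linear map that is uniformly bounded together with its inverse.

The third derivatives of $L$ are $O(I)$ on bounded sets.
Hence there is $\epsilon_2>0$ such that, on the event \eqref{eq:event}, for large $I$, $\|\bm a'\|\le\epsilon_2$ and $\bm W\in\mathcal U$,
\begin{equation}
\lambda_{\min}(\nabla_{\bm a'}^2L)\ge cI,\qquad\|\nabla_{\bm a'}L(\bm0,\bm W)\|\le C\sqrt I,\qquad\|\nabla_{\bm W}L\|\le CI\|\bm a'\|.\nonumber
\end{equation}
The last bound holds because each derivative in $\bm W$ has a surplus output weight as a factor.
While the trajectory is in this region, integration gives
\begin{equation}
\|\bm a'(t)\|\le\mathrm e^{-cIt}\|\bm a'(0)\|+C/\sqrt I,\qquad\|\bm W(t)-\bm W(0)\|\le C\big(\|\bm a'(0)\|+t\sqrt I\big).\nonumber
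\end{equation}
Put $T=(\log I)^2/I$.
Let $\mathcal O_k$ be a small open ball around the point with $\bm a'=\bm0$ and $\bm W$ at the center of $\mathcal U$.
Its radius can be fixed so that, for all large $I$, trajectories from $\mathcal O_k$ stay in the region until time $2T$.

On $[T,2T]$ we have $\|\bm a'\|\le C/\sqrt I$.
So $\bm u=\sqrt I\bm a$ is bounded there, and $L$ varies by at most $C$.
At some time in this interval, $\|\nabla L\|^2\le C/T$, and hence $\nabla_{\bm u}\cL_I=O(1/\log I)$.
By Eq.~\eqref{eq:LI}, $\bm u=-\bm S(\bm b)^{-1}\bm Z_I(\bm b)+o(1)$ at that time.
By (ii), $(\bm u,\bm b)\in\mathcal B'$ for large $I$.
This completes the proof.

\subsection{Proofs for Proposition~\ref{pr:one} and Corollary~\ref{co:eos}}\label{ap:one}
For Proposition~\ref{pr:one}, draw the labels from the logit $z^0+\epsilon'\chi$, and let $\mathcal R(\bm a,\bm b)$ be the expected loss.
Taylor's formula gives, in $C^2(\mathcal B)$,
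\begin{equation}
(\epsilon')^{-2}\big(\mathcal R(\epsilon'\bm u,\bm b)-\mathcal R(\bm0,\bm b)\big)=\cL_*(\bm u,\bm b)+O(\epsilon').\nonumber
\end{equation}
Fix $\epsilon'$ so small that the left side has property (i).
This property is open in $C^2$, so it survives a small change of the distribution in total variation.
By the uniform law of large numbers, it holds for the empirical loss with probability tending to one.
Apply Proposition~\ref{pr:trap} to initial points with ordered nodes and $(\bm a/\epsilon',\bm b)$ in the interior of $\mathcal B'$.

For Corollary~\ref{co:eos}, the trajectory enters the open set $\mathcal T$ in finite time, so gradient descent also enters it when $\eta$ is small.
Suppose that $\lambda_1\le\bar\lambda<2/\eta$ on the polygonal path, with $\bar\lambda>0$.
For each iterate $\bt_n$ and $0\le r\le1$,
\begin{equation}
L\big(\bt_n-r\eta\nabla L(\bt_n)\big)\le L(\bt_n)-r\eta\,(1-\eta\bar\lambda/2)\,\|\nabla L(\bt_n)\|^2.\nonumber
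\end{equation}
Hence the path stays in $\mathcal T$, and $\nabla L(\bt_n)\to\bm0$.
By Lemma~\ref{lem:hess} the iterates are bounded, which keeps their nodes apart.
They therefore accumulate at a critical point in $\mathcal T$, and there is none.

\subsection{Proof for Theorem~\ref{th:tail}}\label{ap:tail}
\emph{Step 1: a pair of neurons.}
Take a regular network with $N-2$ neurons and logit $z^0$.
Add a cluster of size two, with $\omega$ chosen as in Appendix~\ref{ap:m1}.
Write its nodes as $\pm\sqrt p$, and put $\bz=(\bxi,p)$.
The cluster contributes
\begin{equation}
\frac{G(\sqrt p)-G(-\sqrt p)}{2\sqrt p}=G_1+pG_3+p^2G_5+\cdots,\nonumber
\end{equation}
which is analytic for small $p$ of either sign.
Only $p>0$ corresponds to a network.
Let $\bz^*$ have the parameters of $z^0$, with $Q\equiv1$, $\bm\gamma_m=\bm0$ and $p=0$.
Its logit is $z^*=z^0+F_1^\omega$.
This is not constant, because $z^0$ and $1$ lie in the span of the derivatives of $z^0$, and $F_1^\omega$ does not.
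The components of $\nabla_{\bz}z$ at $\bz^*$ are those derivatives, the functions in Eq.~\eqref{eq:tangent} with $r=2$, and $F_3^\omega$.
They are independent.

Consider the auxiliary law in which $\bm x$ is uniform on $[-1/2,1/2]^M$ and $q$ has logit $z^*$.
Its expected loss has a minimum at $\bz^*$, with Hessian $\bm S\succ0$.
Choose small closed balls $\mathcal B'\subset\mathcal B$ around $\bz^*$.
Call a function \emph{good} if its Hessian is positive definite on $\mathcal B$, and its maximum on $\mathcal B'$ is below its minimum on $\partial\mathcal B$.
We choose the balls so that the expected loss is good.
We also require that $Q(\tau_j)$ and $f'(y_j)$ stay away from zero on $\mathcal B\cap\{p\ge0\}$, for all inputs in $[-1,1]^M$.
For a good function, let $\hat\bz=(\hat\bxi,\hat p)$ be its minimizer on $\mathcal B$.

\emph{Step 2: the probability that $\hat p$ is small.}
Let $\psi\not\equiv0$ be the $p$-component of $\bm S^{-1}\nabla_{\bz}z(\bz^*)$, and put $\chi_q=(q-s(z^*))\psi$.
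Move each sample from $\bm x$ to $\bm x+\epsilon\nabla\chi_q(\bm x)$.
For the expected loss, the implicit function theorem gives
\begin{equation}
\frac{\md\hat p}{\md\epsilon}\Big|_{\epsilon=0}=\mathbb E\|\nabla\chi_q(\bm x)\|^2.\nonumber
\end{equation}
This is positive.
Otherwise $\chi_0$ and $\chi_1$ would be constant, and then so would $\psi=\chi_1-\chi_0$ and $s(z^*)=-\chi_0/\psi$.
Hence, for a small $\epsilon_0$, the expected loss is good for all $|\epsilon|\le\epsilon_0$, with $\hat p(-\epsilon_0)<0<\hat p(\epsilon_0)$.
We may assume that the moved inputs stay in $(-1,1)^M$.

By the uniform law of large numbers, for every large $I$ some training set has the same properties.
Fix its labels.
As $\epsilon$ varies, its inputs trace a segment in $(-1,1)^{MI}$ on which the loss is good and $\hat p$ changes sign.
The same holds for all parallel segments in a thin compact tube.
On this tube $\hat p$ is Lipschitz, by the implicit function theorem.
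For small $r$, each segment therefore meets $\{0<\hat p<r\}$ in length at least $cr$.
The true density of the data is bounded below on the tube.
By Fubini's theorem, with probability at least $cr$ the training set has these labels, lies in the tube, and has $0<\hat p<r$.

\emph{Step 3: convergence.}
Take such a training set, and start in the interior of $\mathcal B'\cap\{p>0\}$.
This is a fixed open set of parameters, so it has positive probability.
As in Appendix~\ref{ap:trap}, the trajectory stays in $\mathcal B\cap\{p>0\}$.

Suppose that it is unbounded.
Then $p\to0$, and Eq.~\eqref{eq:X} gives $\nabla_{\bxi}\cL\to\bm0$ at the times $t_n$ of Proposition~\ref{pr:power}.
The output weights of the pair are $\pm Q_0/(2\sqrt p)+Q_1/2$, so $p\,\partial_p\bt=-\bt/2+O(1)$.
Hence, for large $n$,
\begin{equation}
p\,\partial_p\cL=\Delta\,\big(E/2+O(A/\rho)\big)>0.\nonumber
\end{equation}
At a limit point $(\bxi,0)$ we thus have $\nabla_{\bxi}\cL=\bm0$ and $\partial_p\cL\ge0$.
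Convexity and $\hat p>0$ give $\cL(\hat\bz)\ge\cL(\bxi,0)$, which contradicts the uniqueness of the minimizer.

The trajectory is therefore bounded, and it converges to the only critical point, $\hat\bz$.
The coordinates are a diffeomorphism there, so $\bm H\succ0$.
Lemma~\ref{lem:hess} gives $\lambda_1\ge c\rho^2\ge c'/\hat p$, and its proof shows that the constants are uniform on the tube.
Taking $r=c'/\Lambda$ proves the tail bound for large $\Lambda$, and decreasing $c$ extends it to all $\Lambda\ge1$.
Since $\int_1^\infty\md\Lambda/\Lambda=\infty$, the mean is infinite.

\begin{thebibliography}{99}
\bibitem{hochreiter} S. Hochreiter, J. Schmidhuber, Flat minima, Neural Computation 9 (1997) 1--42.
\bibitem{cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar, Gradient descent on neural networks typically occurs at the edge of stability, ICLR, 2021.
\bibitem{omae} Y. Omae, K. Sakai, Y. Kakimoto, M. Sasaki, Y. Sakai, H. Takahashi, Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks, arXiv:2604.10202, 2026.
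\bibitem{ws} H. Wolkowicz, G. P. H. Styan, Bounds for eigenvalues using traces, Linear Algebra Appl. 29 (1980) 471--506.
\bibitem{yoo} G. Yoo, M. Song, C. Yun, Understanding sharpness dynamics in NN training with a minimalist example, ICML, 2025.
\bibitem{nguyen} Q. Nguyen, R. Yadav, P. Mody, M. Schmidt, A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability, arXiv:2610.23007, 2026.
\bibitem{simon} J. Simon et al., There will be a scientific theory of deep learning, arXiv:2604.21691, 2026.
\bibitem{dinh} L. Dinh, R. Pascanu, S. Bengio, Y. Bengio, Sharp minima can generalize for deep nets, ICML, 2017.
\bibitem{qiao} D. Qiao, Y.-X. Wang, Does flatness imply generalization for logistic loss in univariate two-layer ReLU network?, arXiv:2512.01473, 2025.
\bibitem{martinelli} F. Martinelli, A. van Meegen, B. \c{S}im\c{s}ek, W. Gerstner, J. Brea, Flat channels to infinity in neural loss landscapes, NeurIPS, 2025, arXiv:2506.14951.
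\bibitem{kranz} J. Kranz, D. Gallon, S. Dereich, A. Jentzen, SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures, NeurIPS, 2025, arXiv:2505.09572.
\bibitem{kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769--783.
\bibitem{dacunto} D. D'Acunto, K. Kurdyka, Bounding the length of gradient trajectories, Ann. Polon. Math. 127 (2021).
\bibitem{kmp} K. Kurdyka, T. Mostowski, A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, Ann. of Math. 152 (2000) 763--792.
\bibitem{grandjean} V. Grandjean, On the limit set at infinity of a gradient trajectory of a semialgebraic function, J. Differential Equations 233 (2007) 22--41.
\bibitem{do} T. Do, A. Jentzen, B. Kuckuck, On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211, 2026.
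\bibitem{nonosc} Non-oscillation of gradient trajectories for definable potentials, arXiv:2612.33902, 2026.
\bibitem{lyu} K. Lyu, J. Li, Gradient descent maximizes the margin of homogeneous neural networks, ICLR, 2020.
\bibitem{batenkov} D. Batenkov, Y. Yomdin, Geometry and singularities of the Prony mapping, J. Singul. 10 (2014) 1--25.
\bibitem{fukumizu} K. Fukumizu, Likelihood ratio of unidentifiable models and multilayer neural networks, Ann. Statist. 31 (2003) 833--851.
\bibitem{vdd} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497--540.
\bibitem{loj} S. {\L}ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in: Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963, 87--89.
\end{thebibliography}
\end{document}
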